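# Byzantine SGD with Correlated Faults: The Cost Is an Expectation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed stochastic convex optimization on $m$ machines when the Byzantine set belongs to a known family $\mathcal A$, such as the unions of a few racks or software images. For gradients of bounded variance, we show that the statistical cost is governed by the fractional expectation threshold $q(\mathcal A)$ from probabilistic combinatorics. A one-pass variant of SGD minimizes smooth convex functions in $T=\widetilde O\big(\frac1\varepsilon+\frac{q(\mathcal A)}{\varepsilon^2}\big)$ rounds if it may abort on detecting a fault. It never needs to abort if $\mathcal A$ is replaced by its pairwise unions in this bound. For every $\mathcal A$, we prove that the term $q(\mathcal A)/\varepsilon^2$ is necessary up to a factor $(mT)^{o(1)}$. The proof yields a substitute for the Kahn–Kalai theorem that holds for down-sets, where the usual statement is false.

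## 1 Introduction

Alistarh, Allen-Zhu and Li [1] determined how much of the parallel speedup of SGD survives when an $\alpha$-fraction of the machines is Byzantine. Their bounds describe the faults by this single number.

Real faults are correlated. An attacker takes over a rack, a vendor or a software package, and obtains every machine that depends on it. Such failure domains overlap, and one of them may contain most of the cluster. Cryptography and distributed computing model this by an *adversary structure*: the family $\mathcal A$ of sets that can be faulty together [2, 3]. We ask:

*For an arbitrary adversary structure, which number takes the place of $\alpha$?*

There are two natural candidates.

- SIZE: the largest fraction of machines in a member of $\mathcal A$. This is what existing algorithms pay for.
- INDEPENDENT FAILURES: the largest $p$ such that a $p$-random set of machines usually belongs to $\mathcal A$. This is what the classical attack achieves, by faking rare outliers on a random set of machines.

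Both can be wrong by a polynomial factor in $m$, even on the same structure (Table 1).

### 1.1 The Model

A master wants to minimize a convex function $f(x)=\mathbb E_{s\sim\mathcal D}[f_s(x)]$. In each of $T$ rounds it sends a query point to $m$ machines. A good machine answers with a fresh stochastic gradient of bounded variance. The machines in an unknown set $B\in\mathcal A$ answer arbitrarily, after seeing the other answers. The family $\mathcal A$ is known, nonempty, and closed under taking subsets (a *down-set*).

We consider two standard guarantees. With *guaranteed output*, the master must return an $\varepsilon$-approximate minimizer. With *abort*, it may instead report a fault, but only if $B\neq\emptyset$.

### 1.2 Our Results

Let $q(\mathcal A)$ be the least $q$ for which there are weights $w_S\ge0$, $S\subseteq[m]$, with

$$\sum_{S:\,S\cap B=\emptyset}w_S\ge1\quad\text{for all }B\in\mathcal A,\qquad\qquad \sum_S w_S\,e^{-q|S|}\le\frac12 .\tag{1.1}$$

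Up to the substitution $p=1-e^{-q}$, this is the *fractional expectation threshold* of the down-set $\mathcal A$ [4]. Write $\mathcal A^2=\{B\cup B':B,B'\in\mathcal A\}$.

> **Theorem 1** (informal). *For smooth convex $f$, `CoreSGD` finds an $\varepsilon$-approximate minimizer in*
> $$T=\widetilde O\Big(\frac1\varepsilon+\frac q{\varepsilon^2}\Big)\ \text{ rounds,}\quad\text{or}\quad T=\widetilde O\Big(\frac1\sigma+\frac q{\sigma\varepsilon}\Big)\ \text{ if $f$ is $\sigma$-strongly convex.}$$
> *Here $q=q(\mathcal A)$ with abort, and $q=q(\mathcal A^2)$ with guaranteed output.*

These bounds do not depend on the dimension. Our main result is the converse.

> **Theorem 2** (informal). *For every $\mathcal A$, every algorithm, even one allowed to abort, needs*
> $$T\ge\frac{\min\{q(\mathcal A),1\}}{\varepsilon^2\,(mT)^{o(1)}},\quad\text{or}\quad T\ge\frac{\min\{q(\mathcal A),1\}}{\sigma\varepsilon\,(mT)^{o(1)}}\ \text{ if $f$ is $\sigma$-strongly convex.}$$
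> *The adversary fixes $B$ in advance and never sees future samples.*

Thus, with abort, the cluster is worth about $1/q(\mathcal A)$ honest machines. With guaranteed output, the same holds up to doubling the adversary, the analogue of passing from $\alpha$ to $2\alpha$.

For up-sets, the threshold and the expectation threshold agree up to a logarithm [5, 6, 7]. For down-sets they can be polynomially far apart [4, 8]. We show that agreement returns if the member of the down-set is the *difference* of two coupled random sets.

> **Theorem 3** (informal). *Let $c(\mathcal A)$ be the supremum of $(p'-p)^2/p'$ over all $p<p'$ for which a $p$-random set $R$ and a $p'$-random set $R'\supseteq R$ can be coupled with $\Pr[R'\setminus R\in\mathcal A]\ge0.9$. Then*
> $$\min\{q(\mathcal A),1\}\cdot m^{-o(1)}\le c(\mathcal A)\le64\,q(\mathcal A).$$

| possible Byzantine sets | size | independent failures | $q(\mathcal A)$ |
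|---|---|---|---|
| any $\alpha m$ machines, $\frac1m\le\alpha\le\frac14$ | $\alpha$ | $\alpha$ | $\alpha$ |
| any $t$ of $N$ equal racks, $1\le t\le N/4$ | $t/N$ | $t/m$ | $t/m$ |
| one machine in each group of $g\ge4$ | $1/g$ | $(gm)^{-1/2}$ | $1/g$ |
| triangle-free subgraphs, where machines are the edges of a clique [4, 8] | $\approx1/2$ | $m^{-1/2}$ | $m^{-1/4}$ |

Table 1: Three measures of an adversary structure, up to logarithmic factors. The first three values of $q$ follow from Fact 2.2, which gives the same values for $\mathcal A^2$.

*Remark* 1.1. An honest majority is not needed. Suppose the adversary takes $t$ out of $\mathrm{poly}(m)$ overlapping domains, and any $2t$ domains miss a $\phi$-fraction of the machines. Then $q(\mathcal A^2)=\widetilde O(t/(\phi m))$.

*Remark* 1.2. The results have three limitations. The loss in Theorem 2 is $\exp(\widetilde O(\log^{2/3}(mT)))$, which is not polylogarithmic. The master's computation may take time exponential in $m$, although each worker computes only one gradient per round. Finally, we do not claim that the terms $1/\varepsilon$ and $1/\sigma$ are optimal.

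### 1.3 Our Techniques and Algorithms

**Upper bound.** We call the sets $S$ in (1.1) *cores*. Each core computes a median of means, and (1.1) says that a union bound over the cores is affordable. This estimates the sum of the true gradients over every dyadic time interval. We then show that such estimates are all that SGD needs.

**Lower bound.** Good machines produce rare spikes at rate $\rho$. The adversary wants to add spikes on $B$ so that the whole cluster appears to spike independently at rate $\rho+\gamma$. It can do this as long as an observer of the spikes continues to suspect every machine.

Duality gives a distribution on $B$ under which $h$ bits of information clear only about $h/q$ machines of suspicion. Unfortunately, the spikes carry far too many bits.

We therefore allow the adversary $k$ *illegal* spikes, placed anywhere, and reduce $k$ repeatedly. Counting the illegal spikes, the observed process is exactly a product measure. We add noise to it and use a regularity argument to show that, for the purpose of clearing machines, the noisy process is worth only $\widetilde O(k)$ bits. Far fewer illegal spikes then suffice. The new process is again a product measure, so the step can be repeated.

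### 1.4 Related Work

**Byzantine SGD.** For the threshold adversary, [1] obtains the factor $\alpha^2+1/m$ under uniformly bounded noise. Under bounded variance, which we assume, the corresponding factor is $\alpha+1/m$ [9, 10]. Gaucher et al. [11] treat robust aggregates as inexact gradients. Kane et al. [12] bound the total error of online robust mean estimation. These works, and the work on untrusted batches [13], constrain the number of faulty sources. We know of no published rate for SGD under a general adversary structure.

**Thresholds.** Expectation thresholds are due to Kahn and Kalai [5]. The fractional version and its dual are due to Talagrand [14]. Gunby, He and Narayanan [4] and Warnke [8] studied them for down-sets. The container lemma of Campos and Samotij [15, Theorem B] also relates covers of an arbitrary down-set to random sets. It gives an exponentially small lower bound on a membership probability, whereas we need a coupling that succeeds with constant probability.

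**Borrowed ideas.** Median of means is classical, and our vector median is that of [1]. Lemma 3.3 combines the dyadic estimate behind Young integration with comparison against an earlier iterate, as in [16]. Lemma 2.4 is an entropy form of hypercontractivity [17]. Claim 5.7 is inspired by reverse hypercontractivity [18]. Splitting a measure whenever an inequality fails, and charging the split to an entropy, follows Austin [19].

### 1.5 Roadmap

Section 2 fixes notation. Sections 3 and 4 prove Theorem 1. Section 5, which is independent of them, proves Theorems 2 and 3.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{Ent}$ for Shannon entropy and $I(\cdot\,;\cdot)$ for mutual information, both in nats. A $p$-random set contains each machine independently with probability $p$.

### 2.1 Optimization Under an Adversary Structure

The function $f$ is convex on a closed convex set $\mathcal X\subseteq\mathbb R^d$ of diameter at most $D$, with minimizer $x^*$. We assume

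$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2+G\|y-x\|\qquad(x,y\in\mathcal X).\tag{2.1}$$

This covers smooth functions ($G=0$) and Lipschitz functions ($L=0$).

**Assumption 2.1.** *A good machine queried at $x$ returns $\nabla f_s(x)$ for a fresh $s\sim\mathcal D$. This vector has mean $\nabla f(x)$, and $\mathbb E\|\nabla f_s(x)-\nabla f(x)\|^2\le\mathcal V^2$.*

Byzantine answers may depend on $\mathcal D$ and on everything up to and including the current round.

**Fact 2.2.** *Let $q=q(\mathcal A)$.*

(a) *We have $q\ge(\ln2)/m$. If $[m]\notin\mathcal A$, then $q\le\ln(2m)$. If $\mathcal A$ has $M$ maximal members, each missing at least $u$ machines, then $q\le\ln(2M)/u$.*

(b) *If a random $B\in\mathcal A$ satisfies $\Pr[B\cap S=\emptyset]\le e^{-P|S|}$ for all $S$, then $q\ge P$.*

(c) *If $P<q$, there is a distribution $\mu$ on $\mathcal A$ with $\Pr_{B\sim\mu}[B\cap S=\emptyset]\le2e^{-P|S|}$ for all $S$.*

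*Proof.* (a) The first bound holds because $\sum_Sw_S\ge1$. For the other two, put weight $1$ on the singletons, or on the complements of the maximal members. (b) Average the first inequality of (1.1) over $B$. (c) The minimum of $\sum_Sw_Se^{-P|S|}$ under the covering constraints exceeds $1/2$. Normalize an optimal solution of the dual linear program. □

**Fact 2.3.** *If $q=q(\mathcal A)<\infty$, there are weighted sets $S$, called cores, with $q|S|\ge1/4$, such that the cores disjoint from any $B\in\mathcal A$ have total weight at least $1$, and*
$$\sum_Sw_Se^{-tq|S|}\le2e^{-t/4}\qquad\text{for all }t\ge1.$$

*Proof.* In (1.1), the sets with $q|S|<1/4$ have total weight at most $e^{1/4}/2<2/3$. Discard them and triple the other weights. The displayed sum is then at most $\frac32e^{-(t-1)/4}$. □

### 2.2 Useful Inequalities

We use $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(a'))\ge(a-a')^2/(2\max\{a,a'\})$. For the Hellinger distance $d^2(Q,\pi)=\sum_x(\sqrt{Q(x)}-\sqrt{\pi(x)})^2$, we use

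$$d^2(Q,\pi)\le\mathrm{KL}(Q\|\pi)\le\Big(2+\ln\max_x\tfrac{Q(x)}{\pi(x)}\Big)\,d^2(Q,\pi).\tag{2.2}$$

The second inequality is from [20].

Let $X$ be a sequence of independent $\mathrm{Ber}(\lambda)$ bits, with $\lambda\le1/2$. A *$\theta$-copy* $Y$ of $X$ copies each bit independently with probability $\theta$, and otherwise draws a fresh $\mathrm{Ber}(\lambda)$ bit. The pairs $(X,Y)$ and $(Y,X)$ have the same law.

**Lemma 2.4.** *Let $\Lambda=2+\ln(1/\lambda)$. Every finite random variable $\Pi$ satisfies*
$$I(\Pi;Y)\le2\Lambda\big(\theta\,\mathrm{Ent}(\Pi)+I(\Pi;Y\mid X)\big).$$

*Proof.* Let $\pi=\mathrm{Ber}(\lambda)$, and let $W$ be the one-bit copying kernel. Take any law $Q$ of a pair of bits $(x,y)$. Since $Q_xW=\theta Q_x+(1-\theta)\pi$, (2.2) and convexity give

$$\mathrm{KL}(Q_y\|\pi)\le2\Lambda\big(d^2(Q_xW,\pi)+d^2(Q_y,Q_xW)\big)\le2\Lambda\big(\theta\,\mathrm{KL}(Q_x\|\pi)+\mathbb E\,\mathrm{KL}(Q_{y|x}\|W(\cdot|x))\big).$$

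Apply this to the law of $(X_c,Y_c)$ given $(\Pi,Y_{<c})$, take expectations, and sum over $c$. The left sides add up to $I(\Pi;Y)$.

By convexity, extra conditioning only increases the terms on the right. Condition the first term also on $X_{<c}$. By the chain rule, these divergences sum to at most $I(\Pi;X,Y)\le\mathrm{Ent}(\Pi)$. Condition the second term on all of $X$. These divergences sum to $I(\Pi;Y\mid X)$. □

## 3 CoreSGD for Non-Strongly Convex Objectives

Take $q$ and the cores from Fact 2.3, applied to $\mathcal A$ with abort and to $\mathcal A^2$ with guaranteed output. Put

$$\ell=\ln(8T/\delta),\qquad r=\lceil8\ell q\rceil,\qquad v=16\ell q\mathcal V^2/r.$$

Each iteration repeats one query for $r$ rounds; $r=1$ unless $q>1/(8\ell)$. Assume $T\ge2r$, and let $K=2^h$ be the largest power of two not exceeding $T/r$. A *dyadic interval* is a set $\{a2^j+1,\dots,(a+1)2^j\}\subseteq[K]$. We write $I^-,I^+$ for the halves of $I$.

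For each core $S$, fix $N_S=\lceil4\ell q|S|\rceil$ disjoint *blocks* in $S\times[r]$, each of size $\lfloor r|S|/N_S\rfloor$. Since $N_S\le8\ell q|S|\le r|S|$, this size is at least $r/(16\ell q)$. The average of good answers over a block therefore has variance at most $v$.

---

**Algorithm 1** `CoreSGD`. Start at $x_0\in\mathcal X$. For $k=1,\dots,K$:

1. Query $x_{k-1}$ for $r$ rounds.
2. For each dyadic interval $I$ ending at $k$, let $R_I=\sqrt{30v|I|}$ and do the following.
   - The *value* of a block is its average answer, summed over the iterations in $I$.
   - For each core $S$, let $z_S$ be a value of one of its blocks that is within $2R_I$ of more than half of its block values. If there is none, let $z_S=0$.
   - Find a vector $g_I$ and a set $\widehat B\in\mathcal A$ such that the cores with $S\cap\widehat B=\emptyset$ and $\|z_S-g_I\|>3R_I$ have total weight below $1/2$. With abort, require $\widehat B=\emptyset$. If there is no solution, abort.
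   - If $|I|\ge2$, let $C_I=g_I-g_{I^-}-g_{I^+}$.
3. Let $\xi_k=g_{\{k\}}+\sum_{j=1}^h2^{-j}C_{I_j(k)}$. Here $I_j(k)$ is the last dyadic interval of length $2^j$ ending before $k$; omit the term if there is none.
4. Let $x_k=\mathrm{Proj}_{\mathcal X}(x_{k-1}-\eta\xi_k)$.

Output $\bar x=\frac1K\sum_{k=1}^Kx_k$.

---

**High-Level Idea.** The estimate $g_I$ is more accurate than the sum of the estimates for its halves. Step 3 pays back the difference during the next interval of the same length. As a result, the errors in $\xi_k$ add up like a random walk, even though the adversary chooses them.

Write $\nabla_k=\nabla f(x_{k-1})$ and $e_k=\xi_k-\nabla_k$.

### 3.1 Concentration

**Claim 3.1.** *With probability at least $1-\delta$, every computed $g_I$ satisfies $\|g_I-\sum_{k\in I}\nabla_k\|\le6R_I$. On the same event, there is no abort in the guaranteed-output mode, or when $B=\emptyset$.*

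*Proof.* For the analysis, give every machine honest samples, and keep querying after an abort. Fix $I$ and $S$.

Let $M_j(k)$ be the noise of block $j$ under honest answers, accumulated from the start of $I$ through iteration $k$. Given the past, the increments of different blocks are independent and centered, with variance at most $v$. So for any set $J$ of blocks,
$$\prod_{j\in J}\big(\|M_j(k)\|^2+v(\max I-k)\big)$$
is a supermartingale. By Markov's inequality, all blocks of $J$ end with noise above $R_I$ with probability at most $30^{-|J|}$.

Say that $S$ *fails* if at least half of its blocks end with noise above $R_I$. This has probability at most $2^{N_S}30^{-N_S/2}\le e^{-N_S}$. By Fact 2.3 with $t=4\ell$, the failing cores have expected weight at most $2e^{-\ell}$. There are fewer than $2T$ intervals. So with probability at least $1-\delta$, the failing weight is below $1/2$ for all of them.

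On this event, a non-failing core disjoint from $B$ has $\|z_S-\sum_I\nabla_k\|\le3R_I$. Hence $(\sum_I\nabla_k,B)$ meets the weight condition in Step 2, which proves the statement about aborts.

For any solution $(g_I,\widehat B)$, the cores disjoint from $B\cup\widehat B$ have weight at least $1$. One of them therefore has $z_S$ within $3R_I$ of both $g_I$ and $\sum_I\nabla_k$. □

### 3.2 Bounding the Accumulated Error

**Lemma 3.2.** *On the event of Claim 3.1, if there is no abort, then $\|\sum_{k\in J}e_k\|\le\nu\sqrt{|J|}$ for every dyadic $J$, where $\nu=O(\sqrt v)$.*

*Proof.* Claim 3.1 gives $\|C_I\|=O(\sqrt{v|I|})$. By telescoping,
$$g_J=\sum_{k\in J}g_{\{k\}}+\sum_{I\subseteq J,\ |I|\ge2}C_I.$$
Compare this with $\sum_{k\in J}\xi_k$, one length $2^j$ at a time.

If $2^j\le|J|$, the two sums of corrections are shifted by one interval, so they differ by $O(\sqrt{v2^j})$. If $2^j>|J|$, the correction contributes $O(|J|2^{-j}\sqrt{v2^j})$. Both series are geometric and sum to $O(\sqrt{v|J|})$. Finally, apply Claim 3.1 to $g_J$. □

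**Lemma 3.3.** *Suppose $\|\sum_{k\in J}e_k\|\le\nu\sqrt{|J|}$ for every dyadic $J$, and $\eta\le1/(2L)$. Then*
$$\sum_{k=1}^K\big(f(x_k)-f(x^*)\big)=O\big(D^2/\eta+\eta K(G^2+h^2\nu^2)\big).$$

*Proof.* Convexity, (2.1) and the projection inequality give, for every $u\in\mathcal X$,

$$f(x_k)-f(u)\le\frac{\|x_{k-1}-u\|^2-\|x_k-u\|^2}{2\eta}-\langle e_k,x_k-u\rangle+\eta G^2.\tag{3.1}$$

Here we used $Gt+\frac L2t^2-\frac{t^2}{2\eta}\le\eta G^2$ for $t=\|x_k-x_{k-1}\|$.

For an interval $J$, let $\Delta(J)$ be the diameter of $\{x_k:k\in J\}$, and put
$$\Phi(J)=\sum_{k\in J}\big(f(x_k)-f(x^*)\big),\qquad\Psi(J)=\nu\sum_{\text{dyadic }I\subseteq J}\sqrt{|I|}\,\Delta(I).$$
For dyadic $I$, induction on the two halves gives $|\sum_{k\in I}\langle e_k,x_k-x_{\min I}\rangle|\le\Psi(I)$. Any interval $J$ is a disjoint union of dyadic intervals, at most two of each length. Hence

$$\Big|\sum_{k\in J}\langle e_k,x_k-u\rangle\Big|\le7\nu\sqrt{|J|}\,\max_{k\in J}\|x_k-u\|+\Psi(J).\tag{3.2}$$

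Write $\Phi=\Phi([K])$, $\Psi=\Psi([K])$ and $E=D^2/\eta+\eta K(G^2+\nu^2)$. Summing (3.1) with $u=x^*$ gives $\Phi\le4E+\Psi$.

It remains to bound $\Psi$. Let $I',I$ be consecutive dyadic intervals of length $N$. Let $a\in I'$ minimize $f(x_a)$, and put $t=\max_{a\le k\le\max I}\|x_k-x_a\|$. Sum (3.1) with $u=x_a$ from $a+1$ to the index attaining $t$. By (3.2),

$$\frac{t^2}{2\eta}\le2\Phi(I')+2N\eta G^2+7\nu\sqrt{2N}\,t+\Psi(I'\cup I).$$

Since $\Delta(I)\le2t$, it follows that
$$\Delta(I)^2=O(\eta)\cdot\big(\Phi(I')+N\eta(G^2+\nu^2)+\Psi(I'\cup I)\big).$$
Sum over the intervals $I$ of length $N$, using $\Delta\le D$ for the first one. Each dyadic interval lies in at most two windows $I'\cup I$, so $\sum_{|I|=N}\Delta(I)^2=O(\eta(E+\Psi))$.

Cauchy–Schwarz at each of the $h$ lengths $N\ge2$ now gives $\Psi=O\big(h\nu\sqrt{K\eta(E+\Psi)}\big)$. Therefore $\Psi=O(E+\eta Kh^2\nu^2)$. □

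### 3.3 Smooth and Nonsmooth Cases

**Theorem 3.4.** *Under (2.1) and Assumption 2.1, take $\eta=\min\big\{\frac1{2L},\frac D{(G+h\nu)\sqrt K}\big\}$. With probability at least $1-\delta$, `CoreSGD` aborts only when its guarantee permits, and any output satisfies*
$$f(\bar x)-f(x^*)=O\Big(\frac{rLD^2}T+GD\sqrt{\frac rT}+D\mathcal V\log T\sqrt{\frac{q\ell}T}\Big).$$

*Proof.* Combine Claim 3.1 with Lemmas 3.2 and 3.3. Then use convexity, $K\ge T/(2r)$ and $\nu^2=O(\ell q\mathcal V^2/r)$. □

## 4 CoreSGD for Strongly Convex Objectives

**Theorem 4.1.** *If $f$ is also $\sigma$-strongly convex, accuracy $\varepsilon$ is achieved with probability $1-\delta$, under the same guarantee, in*
$$T=\widetilde O\Big(1+\frac L\sigma+\frac{G^2+q\mathcal V^2}{\sigma\varepsilon}\Big)\ \text{ rounds.}$$

*Proof.* We use the restart scheme of [1, Section 4]. Let $D_p=2^{-p}D$. Given a point within $D_{p-1}$ of $x^*$, run Algorithm 1 on the part of $\mathcal X$ within $D_{p-1}$ of that point, to accuracy $\sigma D_p^2/2$. By strong convexity, the output is within $D_p$ of $x^*$.

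By Theorem 3.4, this takes $\widetilde O\big(1+L/\sigma+(G^2+q\mathcal V^2)/(\sigma D_p)^2\big)$ rounds. Stop when $\sigma D_p^2/2\le\varepsilon$, divide $\delta$ among the epochs, and sum. □

## 5 Lower Bounds for Every Adversary Structure

Put $P=\min\{q(\mathcal A)/2,1\}$, so that $P\ge1/(3m)$, and take $\mu$ from Fact 2.2(c).

Consider $n=mb$ *cells* in any fixed order. Cell $c$ belongs to machine $i(c)$, and each machine owns $b\ge4m$ cells. Throughout, $n$ exceeds a sufficiently large absolute constant.

**Definition 5.1** (Mask). *A $(\rho,\gamma)$-mask is a finite probability space with a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$, an $\mathcal F_0$-measurable set $B\sim\mu$, and $\mathcal F_c$-measurable labels $\tau_c\in\{0,\mathsf H,\mathsf F,\mathsf J\}$, such that:*

- *(M1) $\Pr[\tau_c=\mathsf H\mid\mathcal F_{c-1}]=\rho$;*
- *(M2) $\tau_c=\mathsf F$ only if $i(c)\in B$;*
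- *(M3) the bits $X_c=\mathbb 1[\tau_c\ne0]$ are independent, with mean $\lambda:=\rho+\gamma$.*

*Its defect is the expected number of labels $\mathsf J$.*

The labels $\mathsf H,\mathsf F,\mathsf J$ stand for honest, forged and illegal spikes.

**Theorem 5.2.** *There is a mask with defect at most $1/20$, with $b\lambda\le1/2$, and with*
$$\frac{b\gamma^2}\lambda\ge P\exp\Big(-O\big((\ln n)^{2/3}(\ln\ln n)^{1/3}\big)\Big).$$

The theorem follows by iterating one lemma.

**Lemma 5.3.** *Suppose a $(\rho,\gamma)$-mask has defect $k$, and $n^{-3}\le\gamma\le\lambda\le2/b$. Then there is a $(\rho',\gamma')$-mask, with defect $k'$, such that*
$$\lambda'\le\frac\lambda4,\qquad\frac{\gamma'}{\lambda'}\ge\frac{\gamma}{\lambda\ln^7n},\qquad\frac{\gamma^2}{\lambda\ln^8n}\le\gamma'\le\gamma,\qquad k'\le\frac{\gamma b}{100P}(k+1).$$

*Proof of Theorem 5.2.* Let $N=\lceil(\ln n/\ln\ln n)^{1/3}\rceil$. Start with independent labels, equal to $\mathsf H$ or $\mathsf J$ with probability $\gamma_0=m^{-1/N}P/b$ each, and to $0$ otherwise. This mask has defect at most $m$, and $\gamma_0\ge n^{-2}$.

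Apply Lemma 5.3 $N$ times. After $j\le N$ steps,
$$\gamma_j/\lambda_j\ge\tfrac12(\ln n)^{-7j},\qquad\gamma_j\ge\gamma_0(\ln n)^{-O(N^2)}\ge n^{-3},$$
so the lemma remains applicable. The defects satisfy $k_{j+1}\le m^{-1/N}(k_j+1)/100$. Hence $k_N\le1/100+1/99$. Finally, $b\gamma_N^2/\lambda_N\ge Pm^{-1/N}(\ln n)^{-O(N^2)}$. □

### 5.1 Constructing the New Mask

Set
$$\theta=\frac1{\ln^3n},\qquad s=\frac\gamma{2000\lambda\ln n},\qquad\beta=s\theta^2\gamma,\qquad\rho'=s(\lambda-\theta^2\gamma),\qquad\gamma'=\frac\beta{40}.$$
Then $\lambda'\le s\lambda$, and the first three bounds of Lemma 5.3 follow. Also $200n^{-7}\le\beta\le1/(4m)$.

Let $a_c=\Pr[\tau_c=\mathsf F\mid\mathcal F_{c-1}]$. Let $Y$ be a $\theta$-copy of $X$, and $Z$ a $\theta$-copy of $Y$.

The construction has two parties. A *sender* runs the old mask, whose evolution is unaffected by everything below. A *receiver* sees $Z$ and produces the new bits $X'_c$. Its *view* consists of the past bits of $Z$ and $X'$ and its own past coins.

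The parties append messages to a public transcript $\Pi$. The sender also writes *notes*, which the receiver does not see. We write $\Pi^+$ for the transcript including the notes.

Fix a cell $c$ and a current value $\pi$ of either transcript. An event $E$ with $p=\Pr[E\mid\pi]$ is *exposed* if

$$\mathbb E\big[(p-\Pr[E\mid Y_{<c},\pi])_+\ \big|\ \pi\big]>\frac p{100}+n^{-7}.\tag{5.1}$$

For $c=1,\dots,n$, perform the following steps. Every conditional probability refers to the part of the process already defined, and ties are broken by a fixed rule.

1. **Receiver's messages.** While some event determined by the view is exposed given $\Pi$, the receiver announces its indicator.

2. **Sender's notes.** While some event of $\mathcal F_{c-1}$ is exposed given $\Pi^+$, the sender notes its indicator. Call the resulting transcripts $\Pi_c$ and $\Pi_c^+$.

3. **Injection.** Call $c$ *weak* if $\mathbb E[a_c\mid\Pi_c^+]<\gamma/2$. Let $p_c=\Pr[i(c)\in B\mid\Pi_c^+]$. Put $u_c=\beta\,\mathbb 1[i(c)\in B]/p_c$ if $c$ is weak and $p_c\ge1/(4m)$, and $u_c=0$ otherwise. The sender advances the old mask by one cell, independently draws $U_c\sim\mathrm{Ber}(u_c)$, and announces $(\mathbb 1[\tau_c=\mathsf J],U_c)$.

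4. **Provisional label $\tau_c^+$.** Apply these rules in order.
   - If $\tau_c\ne\mathsf J$ and both copying steps occurred at $c$, take the label $\tau_c$.
   - If $\tau_c\ne\mathsf J$ and they did not both occur, take $\mathsf H$ if $Z_c=1$, and $0$ otherwise.
   - If $\tau_c=\mathsf J$, the receiver ignores $Z_c$ and takes $\mathsf H$ with probability $(1-\theta^2)\lambda$, and $0$ otherwise.
   - The receiver then resets the label to $0$ with probability $1-s$.
   - If the label is now $0$ and $U_c=1$, it becomes $\mathsf F$.

   The receiver can tell whether $\tau_c^+\ne0$ from $Z_c$, its coins and the announcement. Given the entire past, $\tau_c^+=\mathsf H$ with probability $\rho'$, and $\tau_c^+=\mathsf F$ with probability
   $$a_c^+=s\theta^2a_c+u_c(1-\rho'-s\theta^2a_c)\ \ge\ s\theta^2a_c+u_c/2.\tag{5.2}$$

5. **Calibration.** Let $\hat a_c=\mathbb E[a_c^+\mid X'_{<c}]$, and let $\mathcal G_c$ be the event $\hat a_c<\gamma'$.
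   - Off $\mathcal G_c$, the receiver sets $\tau'_c=\tau_c^+$ with probability $\gamma'/\hat a_c$. Otherwise it draws a fresh label: $\mathsf H$ with probability $\rho'$, and $0$ with the remaining probability.
   - On $\mathcal G_c$, it draws a fresh label: $\mathsf H$ with probability $\rho'$, $\mathsf J$ with probability $\gamma'$, and $0$ otherwise.

   Put $X'_c=\mathbb 1[\tau'_c\ne0]$.

An exposed event has $0<p<1$, so announcing it shrinks a finite support. Hence the two loops terminate.

Let $\mathcal F'_c$ contain everything generated through cell $c$. Properties (M1) and (M2) hold by construction. Step 5 makes $\Pr[X'_c=1\mid X'_{<c}]=\rho'+\gamma'$, which is (M3). So we have a mask, and its defect is

$$k'=\gamma'\sum_c\Pr[\mathcal G_c].\tag{5.3}$$

### 5.2 Bounding the New Defect

Let $\omega$ denote the complete outcome of the old mask.

**Claim 5.4.** *At any moment of cell $c$ before the announcement in Step 3, the current view $O$ and the current transcripts satisfy the following.*

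(a) *Given $(Y_{<c},\Pi)$, the view is independent of $(\mathcal F_{c-1},\Pi^+)$.*

(b) *Given $(Z,\Pi)$, the view is independent of $Y$.*

(c) *Given $(X,\Pi^+)$, the outcome $\omega$ is independent of $Y$.*

*Proof.* Neither party's actions depend on which copying steps occurred, except through $Z$. The sender's actions use only $\omega$, $\Pi^+$ and its coins. The receiver's actions use only its view and $\Pi$. Multiplying the conditional probabilities of all actions, the joint law has the form
$$\varphi(\omega,\Pi^+)\cdot\Pr[Y\mid X]\cdot\Pr[Z\mid Y]\cdot\psi(O,\Pi).$$
Parts (b) and (c) can be read off this product. For (a), first sum out $Y_{\ge c}$ and $Z_{\ge c}$. □

From now on, $\Pi$ and $\Pi^+$ without a subscript are the final transcripts, and $\mathcal H=\mathrm{Ent}(\Pi^+)$.

**Claim 5.5.** $\mathcal H\le24(k+1)\ln^7n$.

*Proof.* We first bound $\mathcal H$ by the entropy of the announcements in Step 3, and then bound that entropy.

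Let $E$ be exposed given $\pi$. The left side of (5.1) equals $p$ times the total variation distance between the laws of $Y_{<c}$ given $(E,\pi)$ and given $\pi$. By Pinsker's inequality, $I(\mathbb 1_E;Y\mid\pi)\ge2p/10^4$. Also $p>n^{-7}$, so $\mathrm{Ent}(\mathbb 1_E\mid\pi)\le p\ln(e/p)\le8p\ln n$. Thus

$$I(\mathbb 1_E;Y\mid\pi)\ge\zeta\,\mathrm{Ent}(\mathbb 1_E\mid\pi),\qquad\zeta=\frac1{4\cdot10^4\ln n}.\tag{5.4}$$

By the chain rule, write $\mathrm{Ent}(\Pi)=h_1+h_3$, where $h_j$ is the contribution of Step $j$. Let $h_2$ be the contribution of the notes to $\mathrm{Ent}(\Pi^+)$. Conditioning reduces entropy, so $\mathcal H\le h_1+h_2+h_3$. By (5.4),
$$I(\Pi;Y)\ge\zeta h_1,\qquad I(\Pi^+;Y)\ge\zeta h_2.$$

By Claim 5.4(b), the receiver's messages contribute nothing to $I(\Pi;Y\mid Z)$, so this is at most $h_3$. By Claim 5.4(c), the sender's notes and announcements contribute nothing to $I(\Pi^+;Y\mid X)$, so this is at most $h_1$.

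Apply Lemma 2.4 to the pairs $(Z,Y)$ and $(X,Y)$. Since $\Lambda\le4\ln n$, we have $2\Lambda\theta\le\zeta/2$. We obtain
$$h_1\le\frac{h_1+h_3}2+\frac{h_3}{2\theta},\qquad h_2\le\frac{h_1+h_2+h_3}2+\frac{h_1}{2\theta}.$$
Hence $h_1\le2h_3/\theta$, and

$$\mathcal H\le8h_3/\theta^2.\tag{5.5}$$

Let $u=\mathbb E\sum_cU_c$. A bit with mean $p$ has entropy at most $p\ln(e/p)\le p\ln n+1/n$. Therefore

$$h_3\le(k+u)\ln n+2.\tag{5.6}$$

Next we count weak cells. Let $j_c=\Pr[\tau_c=\mathsf J\mid\Pi_c^+]$. The expected number of cells with $j_c>\gamma/4$ is at most $4k/\gamma$. At any other weak cell,
$$\Pr[X_c=1\mid\Pi_c^+]\le\lambda-\gamma/4,$$
which has divergence at least $\gamma^2/(32\lambda)$ from $\mathrm{Ber}(\lambda)$. The bits $X_c$ are independent, so $\sum_cI(X_c;\Pi_c^+)\le I(X;\Pi^+)\le\mathcal H$.

Since $\mathbb E[u_c\mid\Pi_c^+]\le\beta$ at weak cells and $u_c=0$ elsewhere,
$$u\le\beta\Big(\frac{32\lambda\mathcal H}{\gamma^2}+\frac{4k}\gamma\Big)\le\frac{256\,h_3}{2000\ln n}+4s\theta^2k\le\frac{k+u+2}7.$$
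The last two steps use (5.5) and (5.6). It follows that $u\le k+1$ and $h_3\le3(k+1)\ln n$. Now apply (5.5) again. □

Put $\bar a_c=\mathbb E[a_c^+\mid\Pi_c^+]$. The next claim is the only place where we use the defining property of $\mu$.

**Claim 5.6.** $\sum_c\Pr[\bar a_c<\beta/2]\le2b(2\mathcal H+3)/P$.

*Proof.* By (5.2), $\bar a_c\ge\beta/2$ if $c$ is not weak. The same holds if $c$ is weak and $p_c\ge1/(4m)$. So it suffices to count cells with $p_c<1/(4m)$.

Let $S=\{i:\Pr[i\in B\mid\Pi^+]<1/(2m)\}$. Given $\Pi_c^+$, the final posterior probability that $i(c)\in B$ has mean $p_c$. Markov's inequality therefore gives $\Pr[p_c<1/(4m)]\le2\Pr[i(c)\in S]$. The sum in the claim is thus at most $2b\,\mathbb E|S|$.

Fix a value of $\Pi^+$, and with it the set $S$. The event $B\cap S=\emptyset$ has posterior probability at least $1/2$, by a union bound. Under $\mu$ it has probability at most $2e^{-P|S|}$. So the posterior has divergence at least $\frac12(P|S|-\ln2)-\ln2$ from $\mu$. Averaging gives $P\,\mathbb E|S|\le2I(B;\Pi^+)+3\le2\mathcal H+3$. □

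It remains to show that the receiver, despite its much longer view, clears hardly more cells than the transcript does.

**Claim 5.7.** $\Pr[\mathcal G_c]\le200n^{-7}+4\Pr[\bar a_c<\beta/2]$.

*Proof.* Put
$$A=\mathbb E[a_c^+\mid Y_{<c},\Pi_c^+],\qquad Q=\Pr[\mathcal G_c\mid Y_{<c},\Pi_c],\qquad p=\Pr[\mathcal G_c\mid\Pi_c].$$
The event $\mathcal G_c$ is determined by the view, and $a_c^+$ is determined by $(\mathcal F_{c-1},\Pi_c^+)$. By Claim 5.4(a) and the definition of $\mathcal G_c$,

$$\mathbb E[AQ]=\mathbb E[a_c^+\mathbb 1_{\mathcal G_c}]=\mathbb E[\hat a_c\mathbb 1_{\mathcal G_c}]\le\frac\beta{40}\Pr[\mathcal G_c].\tag{5.7}$$

After Step 1, $\mathcal G_c$ is not exposed given $\Pi_c$. So if $p\ge100n^{-7}$, Markov's inequality gives $\Pr[Q<p/2\mid\Pi_c]\le1/25$.

After Step 2, no event $\{a_c^+>t\}$ is exposed given $\Pi_c^+$. Integrating over $t\in[0,1]$ gives
$$\mathbb E[(\bar a_c-A)_+\mid\Pi_c^+]\le\bar a_c/100+n^{-7}.$$
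So if $\bar a_c\ge\beta/2\ge100n^{-7}$, then $\Pr[A<\beta/4\mid\Pi_c^+]\le1/25$.

Call a value of $\Pi_c$ *regular* if $p\ge100n^{-7}$ and $\Pr[\bar a_c<\beta/2\mid\Pi_c]\le1/2$. For a regular value,
$$\mathbb E[AQ\mid\Pi_c]\ge\Big(\frac12-\frac2{25}\Big)\cdot\frac\beta4\cdot\frac p2\ge\frac{\beta p}{20}.$$
The other values contribute at most $100n^{-7}+2\Pr[\bar a_c<\beta/2]$ to $\Pr[\mathcal G_c]$. Hence
$$\mathbb E[AQ]\ge\frac\beta{20}\Big(\Pr[\mathcal G_c]-100n^{-7}-2\Pr[\bar a_c<\beta/2]\Big).$$
Comparing with (5.7) proves the claim. □

*Proof of Lemma 5.3.* By (5.3) and Claims 5.5–5.7,
$$k'\le\gamma'\Big(200n^{-6}+\frac{8b(2\mathcal H+3)}P\Big)\le\frac{409\,\gamma'b\,(k+1)\ln^7n}P.$$
Since $\gamma'\ln^7n\le\gamma/80000$, the bound on $k'$ follows. □

### 5.3 Lower Bound for Convex and Strongly Convex Objectives

Let $\Gamma(x)=\exp\big(C(\ln16x)^{2/3}(\ln\ln16x)^{1/3}\big)$, for a sufficiently large absolute constant $C$.

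> **Theorem 5.8.** *Let $\kappa=\min\{q(\mathcal A),1\}/\Gamma(mT)$. Suppose a $T$-round algorithm, allowed to abort, achieves accuracy $\varepsilon$ with probability at least $2/3$ under Assumption 2.1.*
>
> (a) *If it does so for all linear functions on $[-D/2,D/2]$, then $\varepsilon\ge\frac{D\mathcal V}4\sqrt{\kappa/T}$.*
>
> (b) *If it does so for all quadratics on $\mathbb R$ with second derivative $\sigma$, then $\varepsilon\ge\frac{\mathcal V^2\kappa}{8\sigma T}$.*

*Proof.* Take $b=Tb_0$, where $b_0$ is a sufficiently large constant multiple of $m$. Order the cells by rounds, giving each machine $b_0$ cells per round. Theorem 5.2 provides a mask with $b\gamma^2/\lambda\ge\kappa$.

For (a), a sample is $f_s(x)=sx$, where
$$s=\frac{\mathcal V}{\sqrt{b_0\lambda}}\Big(M-b_0\frac{\rho+\lambda}2\Big).$$
In the *plus* instance, $M\sim\mathrm{Bin}(b_0,\lambda)$. In the *minus* instance, $M\sim\mathrm{Bin}(b_0,\rho)$. Both have variance at most $\mathcal V^2$. The mean slopes are $\pm g$, where
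$$g=\frac{\mathcal V}2\sqrt{\frac{b\gamma^2}{\lambda T}}\ge\frac{\mathcal V}2\sqrt{\frac\kappa T}.$$

In the plus instance, let every machine be good. In the minus instance, the adversary draws $\mathcal F_0$ and corrupts $B$.

By (M1), the numbers of $\mathsf H$ labels of the machines in a round are independent $\mathrm{Bin}(b_0,\rho)$ variables given the past. So the adversary can observe the good machines' values of $M$ and sample that round of the mask conditioned on them. This produces the mask with its correct law, using no future information. Each Byzantine machine reports as if $M$ were its number of $\mathsf H$ and $\mathsf F$ labels.

With probability at least $19/20$, no label is $\mathsf J$, and then every report counts the ones of $X$. By (M3), the transcripts of the two instances are within total variation $1/20$.

Suppose $\varepsilon<gD/2$. In the plus instance the algorithm may not abort, so it outputs $x<0$ with probability at least $2/3$. In the minus instance it then outputs $x<0$ with probability above $1/3$, and this output has error at least $gD/2$. By averaging, the same happens for some fixed $B$. This is a contradiction.

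For (b), add $\sigma x^2/2$ to every sample. This gives the algorithm no new information, and an output of the wrong sign now has error at least $g^2/(2\sigma)$. □

### 5.4 A Kahn–Kalai Theorem for Down-Sets

> **Theorem 5.9.** *Every down-set $\mathcal A$ on $[m]$ satisfies $\min\{q(\mathcal A),1\}/\Gamma(m)\le c(\mathcal A)\le64\,q(\mathcal A)$.*

*Proof.* For the lower bound, take the mask of Theorem 5.2 with $b=O(m)$. Let $R$ be the set of machines with an $\mathsf H$ label, and $R'$ the set of machines with any nonzero label. By (M1) and (M3), these are $p$-random and $p'$-random, with $p=1-(1-\rho)^b$ and $p'=1-(1-\lambda)^b$.

If no label is $\mathsf J$, then $R'\setminus R\subseteq B$. Since $b\lambda\le1/2$, we have $p'-p\ge b\gamma/2$ and $p'\le b\lambda$. Hence $c(\mathcal A)\ge b\gamma^2/(4\lambda)$.

For the upper bound, suppose $(p'-p)^2/p'\ge64q$, and take any coupling. If $R'\setminus R$ misses a core $S$, then $|R\cap S|=|R'\cap S|$. So either $|R\cap S|\ge\frac{p+p'}2|S|$ or $|R'\cap S|\le\frac{p+p'}2|S|$. By the Chernoff bound, this has probability at most
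$$2\exp\Big(-\frac{(p'-p)^2|S|}{8p'}\Big)\le2e^{-8q|S|}.$$
By Fact 2.3, the missed cores have expected weight at most $4e^{-2}<0.9$. Their weight is at least $1$ whenever $R'\setminus R\in\mathcal A$, so that event has probability below $0.9$. □
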